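# The Price of the Tree in Collaborative k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $L$ participants hold different features of the same samples, they can cluster locally, intersect their clusters, and cluster the intersections. To keep the number of intersections small, Zhang et al. repeat this step along a binary tree, keeping $\hat k$ clusters at every vertex and $k$ at the root. We ask how much $k$-means cost the tree loses, and whether a larger $\hat k$ recovers it.

Suppose that every subproblem is solved optimally and every intersection is represented by its mean. For large $k$ and all $\hat k\ge k$, we show that the worst-case approximation ratio is
$$\Theta(\log L)\cdot L^{\Theta(\log k/\log\hat k)}.$$
Hence polynomially many local clusters leave a loss polynomial in $L$, and no fixed number removes the factor $\log L$. For $\hat k=k$ the ratio is $\Theta(L)$, and it is exactly $(2L-1)^2$ if local centers are concatenated instead. Two randomized modifications of the tree achieve ratio $1+\varepsilon$.

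**Index Terms:** collaborative learning, $k$-means, vertically partitioned data, approximation ratio

## 1 Introduction

The attributes of a social or citation network are often spread over several organizations, each of which knows some features of every node. To cluster such data jointly, the organizations must compute distances with cryptographic protocols. Doing so for every sample is expensive.

A standard remedy is to cluster locally first. Each participant forms $\hat k$ clusters, and each intersection of local clusters becomes one weighted virtual sample. We call this the *flat protocol*. Ding et al. [2] and Curtin et al. [3] proved that it has a constant approximation ratio, which is 9 with exact solvers. Intersections of local clusters also underlie private [4] and decentralized [5] methods. However, there can be $\hat k^L$ of them.

Zhang et al. [1] therefore place the participants at the leaves of a binary tree. Each vertex intersects the clusterings of its two children and reduces the result to $\hat k$ clusters. This takes $O(L\hat k^3)$ secure aggregations per Lloyd iteration. Their recovery theorem covers the flat protocol only. Their experiments suggest that $L$ has little effect on accuracy, and that increasing $\hat k$ does not always help. This raises our question: *how does the quality of the tree depend on $L$ and $\hat k$?*

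Similar trees occur in table-lookup vector quantization [6] and in relational clustering. Chen et al. [7] merge feature blocks by $k$-center clustering and bound the growth of the covering radius by $2^{O(\log^2L)}$. Esmailpour and Sintos [8] avoid such growth by querying the data again for a new coreset at every vertex. Vertical coresets [9] also return to individual samples. For horizontally split data, upper bounds exponential in the number of merging levels go back to [10]. We know of no earlier lower bound for the tree of intersections, and no dimension-free trade-off between its ratio and $\hat k$.

We prove the following results.

- **The trade-off.** For large $k$ and $\hat k=k^t$, the ratio is $\Theta(\log L)\,L^{\Theta(1/t)}$ (Theorem 1). The lower bound holds even when every local clustering has cost zero.
- **Separated data.** The tree can misclassify all but a $2/L$ fraction of the samples on data that meet the separation conditions of [1] (Corollary 1).
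- **Sharp bounds for $\hat k=k$.** The ratio is exactly $(2L-1)^2$ with concatenated centers, and between $4L-3$ and $9L$ with intersection means. In the flat protocol, means improve the ratio 9 to a tight 5 (Theorem 2).
- **Two repairs.** Drawing $\hat k$ at random for each level gives ratio $1+\varepsilon$ (Theorem 3). So does a random projection, for which $\hat k=k^{O(\log\log 4L)}\log 4n$ suffices when $\varepsilon$ is fixed and there are $n$ samples (Theorem 4).

## 2 Preliminaries

### 2.1 k-means clustering of filtered features

Let $X$ be a matrix with one row for each of $n$ samples. In [1], it is obtained by applying a graph filter such as $(\mathrm{Id}-L_s/2)^\psi$ to the raw attributes, where $L_s$ is the normalized Laplacian. This filter is invertible on connected non-bipartite graphs, so any $X$ can occur.

Logarithms are to base 2, and $\|\cdot\|$ is the Frobenius norm. We identify a partition $P$ of the samples with the orthogonal projection that replaces each row by the mean of its class. Put
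$$\operatorname{cost}(P;Z)=\|Z-PZ\|^2 .$$
Let $\operatorname{opt}_m(Z)$ be the least cost of a partition with at most $m$ classes. Equivalently, it is the minimum of $\|Z-Y\|^2$ over matrices $Y$ with at most $m$ distinct rows. Throughout, $Q$ is a partition attaining $\mathrm{OPT}=\operatorname{opt}_k(X)$.

The cost is additive over blocks of columns. Its square root is a seminorm bounded by $\|\cdot\|$. If $I$ refines $P$, then
$$\operatorname{cost}(P;Z)=\operatorname{cost}(I;Z)+\operatorname{cost}(P;IZ).\tag{1}$$

### 2.2 Random projection

Theorem 4 uses a result of Makarychev, Makarychev and Razenshteyn.

**Fact 1** ([13, Theorem 1.3]). *For $\varepsilon\in(0,1/4)$ there is $d=O(\varepsilon^{-2}\log(k/\varepsilon))$ with the following property. Let $S$ have $d$ columns and independent $N(0,1/d)$ entries. For every $X$, with probability at least $0.95$, all partitions $R$ with at most $k$ classes satisfy*
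$$(1+\varepsilon)^{-1}\operatorname{cost}(R;X)\le\operatorname{cost}(R;XS)\le(1+\varepsilon)\operatorname{cost}(R;X).$$

## 3 The Tree Protocol and Its Price

### 3.1 Problem statement

Let $L=2^h$ with $h\ge1$, and let $\hat k\ge k\ge2$. The participants are the leaves of a complete binary tree. Leaves have height 0 and the root has height $h$. Write $X^v$ for the columns held by the leaves below a vertex $v$.

> **Protocol 1 (the tree of [1], with exact solvers).** Process the vertices from the leaves upward.
>
> 1. At a leaf $v$, set $Z^v=X^v$. The *cells* are the single samples.
> 2. At a vertex $v$ with children $u,w$, let $I_v$ be the common refinement of $P_u$ and $P_w$. Its classes are the cells. Form the matrix of *virtual rows* by one of two rules:
> $$\textit{mean rule: } Z^v=I_vX^v,\qquad\quad \textit{center rule: } Z^v=[P_uZ^u,\;P_wZ^w].$$
> 3. Let $P_v$ minimize $\operatorname{cost}(P_v;Z^v)$ among partitions that split no cell and have at most $\hat k$ classes (at most $k$ at the root).
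>
> The output is $P_{\rm root}$.

Virtual rows are constant on cells, so keeping cells together does not increase the minimum in step 3. The text of [1, Section 3.4] describes the mean rule, whereas its pseudocode concatenates local centers. We treat both. By (1), the mean rule picks the best grouping of the cells for the true data $X^v$.

Let $\rho_{\rm mean}$ and $\rho_{\rm ctr}$ be the least numbers, depending on $L,k,\hat k$, such that every run of the respective rule satisfies $\operatorname{cost}(P_{\rm root};X)\le\rho\cdot\mathrm{OPT}$. The flat protocol is the same procedure with all leaves attached directly to the root.

### 3.2 Intuition

Up to noise, the mean of a cell is a mixture of the $k$ optimal centers. A budget of $k^t$ clusters can name $t$ random members of this mixture. The resulting error is a $1/t$ fraction of the variance inside the cell. Each level therefore multiplies the cost by $1+O(1/t)$ and adds at most $\mathrm{OPT}$.

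For the lower bound, we give each sample a *tag* that every participant sees. The tag is irrelevant to the intended $k$ clusters, but recording it uses nearly the whole budget. Each vertex then has room for only one of the two signals supplied by its children. This loses $\Omega(\mathrm{OPT})$ per level.

To make the losses compound, we let the means of the discarded signals spell a codeword determined by the tag. Each discarded signal moves the tags further apart, which forces a later vertex to discard a stronger signal. A single sample shows only a $\Theta(1/t)$ fraction of its codeword. Thus $k$ centers describe all signals, although there are about $k^t$ tags.

### 3.3 Theoretical analysis

**Theorem 1.** *Let $t=\log\hat k/\log k$ and $h=\log L$.*

*(a) We have $\rho_{\rm mean}\le5hL^{3/t}$.*

*(b) If $\log k\ge816\,t$, then both ratios are at least $\frac h{30}L^{1/(1088t)}$.*

*(c) If $k\ge(2h+32)^3$, then both ratios are at least $h/30$, however large $\hat k$ is.*

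*In particular, for all $\hat k\ge k\ge L^{816}$,*
$$\frac{\log L}{60}\,L^{1/(1088t)}\;\le\;\rho_{\rm mean}\;\le\;5\log L\cdot L^{3/t}.$$
*The lower bounds remain valid if every sample is finally reassigned to its nearest output center.*

*Proof sketch.* Part (a) applies Maurey's sampling argument [11] at every level. Parts (b) and (c) use the tagged instance, in which the optimal partition at every vertex below the root is unique and explicit. The last display follows from (a) together with (b) when $t\le h$, and with (c) when $t>h$. Full proofs are in Appendices A and B.

Thus, for large $k$, the mean rule reaches its best possible order $\log L$ exactly when $\hat k=k^{\Omega(\log L)}$. We have not optimized the constants. For the smallest budget we can be much more precise.

**Theorem 2.** *For all $\hat k\ge k$,*
$$\rho_{\rm ctr}\le(2L-1)^2,\qquad\rho_{\rm mean}\le(3\sqrt L-2)^2.$$
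*If $\hat k=k\ge2h+2$, then $\rho_{\rm ctr}=(2L-1)^2$. If $\hat k=k\ge6L$, then $\rho_{\rm mean}\ge4L-3$.*

*For any number of participants, the flat protocol has ratio at most 9 under the center rule and at most 5 under the mean rule. Both constants are tight for two participants.*

*Proof sketch.* The upper bounds are in Appendix A; the flat bound 9 is that of [2], [3]. For the lower bounds, heavy samples fix all centers, and the remaining samples are drawn to a more distant center at every level. See Appendix C.

The instances behind Theorem 1 can be very well separated. Hence the recovery guarantee of [1, Theorem 1] does not extend to the tree.

**Corollary 1.** *Let $L\ge4$ and $k=2L$. Fix any separation constant, and let $\hat k$ be even and sufficiently large. There are data and target clusters that satisfy the local and global center separation assumptions and the restricted proximity condition of [1], with no locally bad sample, on which Protocol 1 classifies at most a $2/L$ fraction of the samples correctly under either rule.*

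The proof is at the end of Appendix B.

### 3.4 Two optimized methods

The hard instances are tuned to the value of $\hat k$. The first repair makes this value unpredictable.

**Theorem 3.** *Let $T\ge1$ be an integer. Run the center rule with $k^{r_j}$ clusters at height $j<h$, where the $r_j$ are independent and uniform on $\{1,\dots,T\}$. For every $X$,*
$$\mathbb E\operatorname{cost}(P_{\rm root};X)\le\big(4(1+T^{-1/2})^h-3\big)^2\,\mathrm{OPT}.$$
*Thus $T=O(\varepsilon^{-2}\log^2L)$ gives expected ratio $1+\varepsilon$, independently of $n$ and the dimension.*

*Proof sketch.* For a random budget, multiplying the budget by $k$ gains little on average. This pigeonhole idea is adapted from Feldman, Schmidt and Sohler [12]. The discarded part of the data then adds nearly the same cost to all good partitions. See Appendix D.

The second repair uses a fixed budget and changes the metric. Participant $l$ draws its own block $S^l$ of the matrix in Fact 1 and sets $Z^l=X^lS^l$. Internal vertices use $Z^v=P_uZ^u+P_wZ^w$. Ties in step 3 are broken by a fixed order on partitions.

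**Theorem 4.** *Let $\varepsilon$ and $d$ be as in Fact 1, and let $\hat k\ge k(140h/\varepsilon)^d\log 4n$. With probability at least $0.9$, the projected tree returns a partition of cost at most $(1+3\varepsilon)^2\,\mathrm{OPT}$ on $X$.*

*Proof sketch.* In dimension $d$, the exponential grids of Har-Peled and Mazumdar [14] make the error at each vertex small. Errors on the same level are independent and symmetric, so their squares add. See Appendix D.

For fixed $\varepsilon$, this budget is $k^{O(\log\log4L)}\log4n$. With budget $k^{O(\log\log4L)}$ and large $k$, the original tree has ratio $L^{\Omega(1/\log\log4L)}$.

### 3.5 Security considerations

The method of Theorem 3 sends the same kinds of messages as [1]. The method of Theorem 4 aggregates $d$-dimensional vectors instead of scalar distances. A direct implementation therefore reveals the projected virtual rows to the aggregator. In both methods, finer clusters reveal more membership information. We claim no new privacy guarantee.

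## 4 Conclusion

Merging local clusterings along a tree costs a factor $\Theta(\log L)\,L^{\Theta(\log k/\log\hat k)}$ for large $k$, even if every merge is optimal. Randomizing either the budget or the metric removes this loss.

These are worst-case results, and the budgets of our repairs are far larger than those in the experiments of [1]. We leave open the constant in the exponent, the ratio for fixed $k$ as $L\to\infty$, and the exact order of $\rho_{\rm ctr}$ for $\hat k>k$.

## Appendix A: Upper Bounds in Theorems 1 and 2

**Lemma 1.** *Let $I$ be any partition, and put $\omega^2=\operatorname{cost}(I;X^v)$ and $o_v=\operatorname{cost}(Q;X^v)$. Then*
$$\operatorname{opt}_k(IX^v)\le(\omega+\sqrt{o_v})^2,\qquad\operatorname{opt}_{k^r}(IX^v)\le o_v+\frac{\omega^2}{r-1}\quad(r=2,3,\dots).$$

*Proof.* Let $B=QX^v$ and $\beta^2=\operatorname{cost}(I;X^v-B)\le o_v$. In each class of $I$, draw $r\ge1$ rows of $B$ uniformly and independently, and assign their average to the whole class. The resulting matrix $Y$ has at most $k^r$ distinct rows. Moreover, $\mathbb EY=IB$ and $\mathbb E\|Y-IB\|^2=\operatorname{cost}(I;B)/r$. Hence
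$$\mathbb E\|IX^v-Y\|^2=\|I(X^v-B)\|^2+\frac{\operatorname{cost}(I;B)}r\le o_v-\beta^2+\frac{(\omega+\beta)^2}r.$$
For $r=1$, use $\beta\le\sqrt{o_v}$. For $r\ge2$, Cauchy–Schwarz gives $(\omega+\beta)^2/r\le\omega^2/(r-1)+\beta^2$. ∎

Scale the data so that $\mathrm{OPT}=1$. If $\mathrm{OPT}=0$, the same recursions give cost zero.

**Mean rule.** Let $a_j$ be the sum of $\operatorname{cost}(P_v;X^v)$ over the vertices of height $j$. The $o_v$ sum to 1 on each level, so $a_0\le1$. Since $I_v$ refines $P_u$ and $P_w$, the costs $\operatorname{cost}(I_v;X^v)$ at height $j$ sum to at most $a_{j-1}$. By (1), Lemma 1 and Minkowski's inequality,
$$a_j\le a_{j-1}+(\sqrt{a_{j-1}}+1)^2\qquad(1\le j\le h).\tag{2}$$
For $x\ge1$ we have $\sqrt{x^2+(x+1)^2}\le\sqrt2\,x+2(\sqrt2-1)$. Induction gives $\sqrt{a_j}\le3\cdot2^{j/2}-2$, as claimed in Theorem 2.

Now suppose $t\ge2$, and put $r=\lfloor t\rfloor$ and $\gamma=r/(r-1)$. Below the root, the second bound of Lemma 1 gives $a_j\le\gamma a_{j-1}+1$. Since $\log\gamma\le3/(r+1)\le3/t$, we get $a_{h-1}\le h\gamma^h\le hL^{3/t}$. By (2), $a_h\le5\max(1,a_{h-1})$, which gives Theorem 1(a).

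If $t<2$, use $a_1\le5$ when $h=1$, and $a_h\le9L\le5hL^{3/2}$ when $h\ge2$.

**Center rule.** Let $Y_j$ concatenate the matrices $P_vZ^v$ of height $j$. Put $Y_{-1}=X$ and $e_j=\|X-Y_j\|$. Optimality at each vertex gives
$$\|Y_{j-1}-Y_j\|\le\|Y_{j-1}-QX\|\le e_{j-1}+1.$$
Thus $e_j\le2e_{j-1}+1$, and so $e_h\le2L-1$. Since $Y_h$ is constant on the output classes, the output costs at most $e_h^2$.

Neither recursion uses the number of children of a vertex. One step of each gives the flat bounds 5 and 9. ∎

## Appendix B: Lower Bounds in Theorem 1

**Lemma 2.** *Let $N$ points of equal weight be divided into $m$ nonempty groups. Suppose that distances equal $\delta>0$ within groups and exceed $\delta$ between groups. Then the groups form the unique optimal partition into at most $m$ classes.*

*Proof.* Take unit weights. A class of size $p$ costs $1/p$ times the sum of its $\binom p2$ squared distances, which is at least $\delta^2(p-1)/2$. The total is therefore at least $\delta^2(N-m)/2$. Equality holds exactly when there are $m$ classes and each lies inside a group. ∎

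### B.1 The instance

Let $s\ge2$ and $q\ge16s$ be powers of two, let $D\ge1$ be an integer, and put $M=\lfloor\hat k/s\rfloor$. We choose these parameters in Section B.3. Residues modulo $q$ are called *colors*.

**Samples.** Let $\mathcal J$ be a multiset of vectors $J=(J_g)_g\in[s]^q$, indexed by colors, in which any three coordinates are uniform on $[s]^3$. We can take $|\mathcal J|=q^3$ by a standard construction: evaluate all polynomials of degree at most 2 over $\mathbb F_q$ at all points, and apply a map $\mathbb F_q\to[s]$ with equal fibers. The *ordinary samples* are the pairs $(\xi,J)\in[M]\times\mathcal J$. We call $\xi$ the tag.

**Signals.** Each tag has an array of $qsD$ signs. We view it as a family of unit vectors $y_{g,\sigma}(\xi)\in\{\pm D^{-1/2}\}^D$, one for each color $g$ and *slot* $\sigma\in[s]$. With $\mathbf e_i$ denoting standard basis vectors, define
$$F_g(\xi,J)=\mathbf e_{J_g}\otimes y_{g,J_g}(\xi),\qquad G_g(\xi)=\frac1s\sum_{\sigma=1}^s\mathbf e_\sigma\otimes y_{g,\sigma}(\xi).$$
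Thus $G_g$ is the average of $F_g$ over $J_g$. Two values of $F_g$ with different $J_g$ have squared distance 2. If the arrays of $\xi$ and $\xi'$ differ in $n_g$ signs of color $g$, then
$$\|G_g(\xi)-G_g(\xi')\|^2=\frac{4n_g}{s^2D}.\tag{3}$$

**Features.** Number the leaves $1,\dots,L$ from left to right. Leaf $l$ has *rank* $i$ if $2^{i-1}$ is the largest power of two dividing $l$. Such a leaf has color $g=i\bmod q$ and *energy* $\lambda_i=2^{\,i-1+i/q}$. It holds the features
$$\big(\mathbf e_\xi,\ \sqrt{\lambda_i}\,F_g(\xi,J)\big).$$
We call the two parts its tag coordinates and its signal.

Below a vertex of height $j$, the last leaf has rank greater than $j$. The other leaves include exactly $2^{j-i}$ of each rank $i\in\{1,\dots,j\}$. The leaves of rank $i$ have total energy
$$2^{j-i}\lambda_i=2^{(i-j)/q}\lambda_j.\tag{4}$$
The unique leaf of rank $j$ is the last leaf of the left child.

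**Padding.** Add $\hat k-sM<s$ *dummy* samples. Give each participant one more coordinate, equal to $pH$ on the $p$-th dummy and to 0 on ordinary samples. Dummies vanish on all other coordinates. The number $H$ is sufficiently large.

### B.2 The run of the protocol

In a matrix indexed by the samples, call a leaf of rank $i$ and color $g$ *exact* if its signal on ordinary rows is $\sqrt{\lambda_i}F_g$. Call it *averaged* if that signal is $\sqrt{\lambda_i}G_g$. For a vertex $v$ of height $j$, let $b$ be the color of its last leaf. If $v$ is internal, let $a=j\bmod q$.

**Lemma 3.** *Suppose that $h\le q$, or that the arrays of any two tags differ in at least $qsD/4$ signs. Then the following hold under both rules.*

1. *At an internal vertex $v$, the matrix $Z^v$ has the original tag coordinates, and each leaf is exact or averaged. The last leaves of both children are exact. All leaves with colors outside $\{a,b\}$ are averaged.*
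2. *At a non-root vertex $v$, the classes of $P_v$ are the single dummies and the level sets of $(\xi,J_b)$.*
3. *At a non-root vertex $v$, the matrix $P_vZ^v$ has the original tag coordinates, and each leaf is exact or averaged. The last leaf is exact. All leaves with colors other than $b$ are averaged.*

*Proof.* We use induction on the height. A leaf has exactly $\hat k$ distinct rows, so claims 2 and 3 hold there, with cost zero.

Let $v$ be internal, of height $j$. By induction, its cells are the single dummies and the level sets of $(\xi,J_a,J_b)$. The latter have equal sizes. Under the mean rule, claim 1 follows from three-wise independence. Under the center rule, it follows from claim 3 for the children.

Now assume $j<h$. If $a=b$, there are $\hat k$ cells with distinct virtual rows. Then $P_v=I_v$, and claims 2 and 3 follow.

Suppose $a\ne b$. A class containing a dummy and another cell costs at least $H^2/2$, whereas the cost of the partition in claim 2 does not depend on $H$. So every dummy stays alone, leaving at most $sM$ classes for the ordinary cells. We check the hypothesis of Lemma 2 for their virtual rows, grouped by $(\xi,J_b)$.

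*Same $\xi$ and same $J_b$.* Two such cells differ only at the exact leaves of color $a$. Their squared distance $\delta^2$ is twice the total energy of these leaves, so it is the same for all such pairs. These leaves have ranks among $j,j-q,j-2q,\dots$, and include the leaf of rank $j$. By (4),
$$2\lambda_j\le\delta^2<4\lambda_j,\qquad\text{and}\qquad\delta^2=2\lambda_j\ \text{ if } j<q.$$

*Same $\xi$ and different $J_b$.* The last leaf alone contributes at least $2\lambda_{j+1}>4\lambda_j$ to the squared distance.

*Different tags and $j<q$.* The tag coordinates contribute $2^{j+1}>2^{j+j/q}=\delta^2$.

*Different tags and $j\ge q$.* Here $h>q$, so the arrays differ in at least $qsD/4$ signs. At least $qsD/4-2sD\ge qsD/8$ of these have colors outside $\{a,b\}$, and all leaves of those colors are averaged. Every color has a rank in $(j-q,j]$, so by (4) its total energy below $v$ is at least $\lambda_j/2$. By (3), the squared distance is at least
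$$\frac{\lambda_j}2\cdot\frac4{s^2D}\cdot\frac{qsD}8=\frac q{4s}\lambda_j\ge4\lambda_j>\delta^2.$$

Lemma 2 now gives claim 2. Applying $P_v$ averages over $J_a$. This turns the exact leaves of color $a$ into averaged leaves and changes nothing else, which gives claim 3. ∎

### B.3 The ratio

Let $n_0$ be the number of ordinary samples. Let $K$ be the number of values taken by the vector of all their signals, and assume $K+s\le k$. Use one center for each such value, with zero tag coordinates, and one center for each dummy. This shows that $\mathrm{OPT}\le n_0L$.

Consider a leaf of rank $i\le h$ with $i\not\equiv h,h+1\pmod q$. By Lemma 3, it is averaged in both $Z^{\rm root}$ and $I_{\rm root}X$. Each output center is an average of rows of one of these matrices, whether it is computed from virtual rows or from the true data. Hence every slot of its signal at this leaf has norm at most $\sqrt{\lambda_i}/s$.

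An ordinary sample has a slot of norm $\sqrt{\lambda_i}$. This leaf therefore contributes at least $\lambda_i/4$ to the squared distance from the sample to *every* output center. There are $2^{h-i}$ leaves of rank $i$. With or without reassignment, the ratio is at least
$$\frac18\sum_{\substack{1\le i\le h\\ i\not\equiv h,\,h+1}}2^{i/q}.$$

The claimed bounds are below 1 when $h=1$, so let $h\ge2$ and $p=\lfloor h/2\rfloor\ge h/3$. The $p$ ranks $h-1,\dots,h-p$ are all at least $h/2$. At most $(2p+1)/q\le p/10$ of them are excluded. Thus the ratio is at least
$$\frac{0.9\,p}8\,2^{h/(2q)}\ \ge\ \frac h{30}\,L^{1/(2q)}.\tag{5}$$

**Proof of Theorem 1(c).** Take $s=2$ and $D=1$, and make all signs positive. Let $q$ be the least power of two that is at least $\max(32,h)$. Then Lemma 3 applies, and $K+s\le q^3+2\le(2h+32)^3\le k$. Now use (5). ∎

**Proof of Theorem 1(b).** Choose a power of two $s\in[17t,34t)$, and set
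$$q=16s,\qquad D=\Big\lfloor\frac{\log k}{24s}\Big\rfloor.$$
Since $\log k\ge816t$, we have $D\ge1$, and hence $D\ge(\log k)/(48s)$. The signals of a sample are determined by $J$ and $qD$ signs. Therefore
$$K+s\le q^32^{qD}+s\le2^{24sD}\le k.$$

It remains to choose the arrays, which have length $N=qsD=16s^2D$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of all arrays. The greedy Gilbert–Varshamov construction therefore gives at least
$$e^{N/8}=e^{2s^2D}\ge e^{(s\log k)/24}\ge k^{s/17}\ge\hat k\ge M$$
arrays at pairwise distance at least $N/4$. So Lemma 3 applies. Since $2q<1088t$, inequality (5) completes the proof. ∎

### B.4 Proof of Corollary 1

Take $s=2$, $D=1$, all signs positive, $q\ge\max(32,h+2)$ and $\mathcal J=[2]^q$. Then $\hat k=2M$, and there are no dummies. The global targets are the $2L$ level sets of $(J_1,\dots,J_{h+1})$, each of size $n/k$. The local targets of a participant are its $\hat k$ classes of equal rows.

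Let $C$ and $\hat C$ be the matrices of global and local target means. Then $\hat C=X$, so all local conditions hold. The matrix $X-C$ consists of $L$ copies of the centered tag indicators, so its spectral norm is $\sqrt{Ln/M}$.

Let $c$ be the separation constant. The global conditions of [1] now require two things. Target means must be at distance at least $2ck\sqrt{L/M}$. Each sample must be closer to its own mean than to any other by at least $2\sqrt{kL/M}$. Both thresholds tend to zero as $M\to\infty$. The actual distances are at least $\sqrt2$, and the actual margins are at least $\sqrt{L+2}-\sqrt L$. So the conditions hold for large $M$.

By Lemma 3, the cells at the root are the level sets of $(\xi,J_h,J_{h+1})$. Each cell is spread evenly over $L/2$ targets and receives a single output label. ∎

## Appendix C: Lower Bounds in Theorem 2

Let $\hat k=k$. Our instances consist of a fixed set of *light* samples and $k$ *anchors*, each repeated $N$ times. The anchors have distinct feature blocks at every leaf. In the *ideal run*, the centers at every vertex are fixed at the anchors, and every cell joins the anchor nearest to its virtual row.

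**Lemma 4.** *Suppose that, in the ideal run, nearest anchors are unique and no cell contains both a light sample and an anchor copy. Then for large $N$, Protocol 1 produces the same partitions. Its cost tends to the sum of squared distances from the light samples to their anchors at the root.*

*Proof.* By induction on the height, the cells at a vertex are the ideal ones, and their virtual rows converge to the ideal rows as $N\to\infty$. The copies of an anchor share one virtual row. Placing centers at these $k$ rows costs $O(1)$, so each of them is within $O(N^{-1/2})$ of an optimal center. Since the anchors are distinct, the $k$ centers converge to the $k$ anchors.

An optimal partition assigns every cell to a nearest center, so it is eventually the ideal partition. Finally, each output class has its true mean within $O(1/N)$ of its anchor, which gives the limit of the cost. ∎

Call a feature block *remote* if it is sufficiently far from all other blocks at its leaf. A *decoy* of height $j<h$ and value $z$ is a pair of anchors. The first has block $z$ at all leaves below left children of height $j$, and is remote elsewhere. The second is defined in the same way with right children. A decoy of height $h$ is one anchor with block $z$ at every leaf. We pad the number of anchors to $k$ with anchors that are remote everywhere.

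At a vertex of height $j$, anchors of lower decoys have remote blocks, so they attract no light cell. In both constructions below, light cells at height $j$ join decoys of height $j$. Siblings then use different anchors, so light samples never share a cell with anchor copies. Fix $\theta\in(0,1)$.

**Center rule.** Each participant has one feature. There is one light sample, equal to 0 everywhere, and one anchor equal to $-1$ everywhere. For $0\le j\le h$, add a decoy of height $j$ and value $\beta_j=(1+\theta)^{j+1}-1$. This uses $2h+2$ anchors, and $\mathrm{OPT}\le L$.

Put $\beta_{-1}=0$. By induction, every coordinate of the light virtual row at height $j$ equals $\beta_{j-1}$. Since
$$\beta_j-\beta_{j-1}=\theta(1+\beta_{j-1}),$$
the decoy of height $j$ is strictly closer than the anchor $-1$. Higher decoys are further away. By Lemma 4, the output cost tends to $L\beta_h^2$. Letting $\theta\to1$ gives the ratio $(2L-1)^2$.

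**Mean rule.** Each participant has $h+1$ features, indexed from 0. Put
$$d_0=\theta,\qquad d_j^2=\theta\Big((1+\theta)^2+\sum_{1\le i<j}d_i^2\Big)\quad(1\le j\le h).$$
For each $\tau\in\{\pm1\}^{h+1}$, take a light sample with block $x_\tau=(\tau_0d_0,\dots,\tau_hd_h)$ at every leaf. Also take a *true anchor* with block $x_\tau+\tau_0\mathbf e_0$ at every leaf. For each $0\le j\le h$, add one decoy of height $j$ for each of the $2^{h-j}$ values
$$(0,\dots,0,\tau_{j+1}d_{j+1},\dots,\tau_hd_h).$$
This uses $6L-3$ anchors, and $\mathrm{OPT}\le2^{h+1}L$.

By induction, the light cells at height $j$ are the level sets of $(\tau_j,\dots,\tau_h)$. Their means have blocks $(0,\dots,0,\tau_jd_j,\dots,\tau_hd_h)$. The matching decoy of height $j$ is at squared distance $d_j^2$ per leaf.

Every other decoy value of height at least $j$ also vanishes in coordinate $j$, and it differs from the cell mean in a later coordinate. Every true anchor is at squared distance at least $1>d_0^2$ per leaf if $j=0$, and at least $d_j^2/\theta$ if $j\ge1$. Thus the matching decoy is the unique nearest one, which continues the induction.

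At the root, all light samples join the anchor 0. By Lemma 4, $\rho_{\rm mean}\ge\sum_jd_j^2$. As $\theta\to1$, we have $d_0^2\to1$ and $d_j^2\to2^{j+1}$ for $j\ge1$, so the sum tends to $4L-3$.

For $L=2$, the two constructions give the flat ratios 9 and 5. ∎

## Appendix D: Proofs of Theorems 3 and 4

In both proofs, let $R=P_{\rm root}$, and let $E^v=Z^v-P_vZ^v$ for each non-root vertex $v$.

### D.1 Proof of Theorem 3

Let $Z_j$ concatenate the matrices $Z^v$ of height $j$. Then $Z_0=X$, and $E_j=Z_j-Z_{j+1}$ concatenates the $E^v$ of height $j$. For $j<h$, define
$$\delta_j=\sum_{v\text{ of height }j}\big(\operatorname{opt}_{k^{r_j}}(Z^v)-\operatorname{opt}_{k^{r_j+1}}(Z^v)\big),\qquad\Delta=\sum_{j<h}\sqrt{\delta_j}.$$

Fix any partition $U$ with at most $k$ classes. Let $U_v$ be the common refinement of $U$ and $P_v$, and let $F$ concatenate the matrices $U_vE^v$ of height $j$. Since $U_v$ has at most $k^{r_j+1}$ classes, equation (1) gives $\|F\|^2\le\delta_j$. In the decomposition
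$$(\mathrm{Id}-U)Z_j=(\mathrm{Id}-U)(Z_{j+1}+F)+(E_j-F),$$
block $v$ of the first term is fixed by $U_v$, and block $v$ of the second is annihilated by $U_v$. The terms are therefore orthogonal, so
$$\operatorname{cost}(U;Z_j)=\operatorname{cost}(U;Z_{j+1}+F)+\|E_j\|^2-\|F\|^2.$$
Writing $u_j=\operatorname{cost}(U;Z_j)$, we obtain
$$\sqrt{u_{j+1}}\le\sqrt{u_j}+\sqrt{\delta_j},\tag{6}$$
$$-2\sqrt{\delta_ju_{j+1}}-\delta_j\;\le\;u_j-u_{j+1}-\|E_j\|^2\;\le\;2\sqrt{\delta_ju_{j+1}}.\tag{7}$$

Let $b_j=\operatorname{cost}(R;Z_j)$ and $c_j=\operatorname{cost}(Q;Z_j)$. Optimality at the root gives $b_h\le c_h$. Apply (7) to $R$ and $Q$, subtract, sum over $j$, and use (6). This gives
$$b_0-c_0\le2\Delta\big(\sqrt{b_0}+\sqrt{c_0}+2\Delta\big)+\Delta^2.$$
Hence $(\sqrt{b_0}-\Delta)^2\le(\sqrt{c_0}+3\Delta)^2$, and so $\sqrt{b_0}\le\sqrt{\mathrm{OPT}}+4\Delta$.

The matrix $Z_j$ is independent of $r_j$. Averaging $\delta_j$ over $r_j$ gives a telescoping sum, so $\mathbb E\delta_j\le\mathbb Ec_j/T$. By (6) and Minkowski's inequality, $\sqrt{\mathbb Ec_j}\le(1+T^{-1/2})^j\sqrt{\mathrm{OPT}}$. Consequently,
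$$\sqrt{\mathbb E\Delta^2}\le\sum_{j<h}\sqrt{\mathbb E\delta_j}\le\big((1+T^{-1/2})^h-1\big)\sqrt{\mathrm{OPT}}.$$
The theorem follows from $\sqrt{\mathbb Eb_0}\le\sqrt{\mathrm{OPT}}+4\sqrt{\mathbb E\Delta^2}$. ∎

### D.2 Proof of Theorem 4

Put $\eta=\varepsilon/(20h)$, so that $\hat k\ge k(7/\eta)^d\log4n$. Following [14], we first show that every $Z\in\mathbb R^{n\times d}$ satisfies
$$\operatorname{opt}_{\hat k}(Z)\le\eta^2\operatorname{opt}_k(Z).\tag{8}$$

We may assume $\mu^2=\operatorname{opt}_k(Z)/n>0$. Around each optimal center, and for each $0\le i\le\lceil\frac12\log n\rceil$, take an $(\eta2^i\mu/3)$-net of the ball of radius $2^i\mu$. Each net needs at most $(7/\eta)^d$ points, so there are at most $\hat k$ points in total. A row at distance $x$ from its center has $x\le\mu\sqrt n$, so it is within $\frac\eta3\max(\mu,2x)$ of a net point. Summing the squares proves (8).

For a random matrix $A$, write $|A|=(\mathbb E\|A\|^2)^{1/2}$. Let $S^v$ stack the blocks $S^l$ of the leaves below $v$. Then
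$$Z^v=X^vS^v-\sum_{u\text{ strictly below }v}E^u,\qquad|(\mathrm{Id}-Q)X^vS^v|^2=o_v,$$
where $o_v=\operatorname{cost}(Q;X^v)$.

Negating $S^u$ preserves all partitions in the subtree of $u$ and negates $E^u$. Thus $\mathbb EE^u=0$. Errors at distinct vertices of the same height depend on disjoint blocks of $S$. They are therefore independent, and their squared norms $|\cdot|^2$ add.

We claim that $|E^v|\le\eta(1+\eta)^j\sqrt{o_v}$ at every height $j<h$. Indeed, (8) and induction give
$$|E^v|\le\eta\,|(\mathrm{Id}-Q)Z^v|\le\eta\sqrt{o_v}\Big(1+\sum_{i<j}\eta(1+\eta)^i\Big)=\eta(1+\eta)^j\sqrt{o_v}.$$
Summing over the levels,
$$|XS-Z^{\rm root}|\le\big((1+\eta)^h-1\big)\sqrt{\mathrm{OPT}}\le\frac\varepsilon{10}\sqrt{\mathrm{OPT}}.$$

By Markov's inequality, $\|XS-Z^{\rm root}\|\le\frac\varepsilon2\sqrt{\mathrm{OPT}}$ with probability at least $0.96$. With probability at least $0.9$, both this bound and the conclusion of Fact 1 hold. Since $R$ is optimal for $Z^{\rm root}$, we then have
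$$\sqrt{\operatorname{cost}(R;X)}\le\sqrt{1+\varepsilon}\,\Big(\sqrt{\operatorname{cost}(Q;XS)}+\varepsilon\sqrt{\mathrm{OPT}}\Big)\le(1+3\varepsilon)\sqrt{\mathrm{OPT}}.$$
∎
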